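# Limits of Gaussian Process based Passivation in Passive Environments: One Input versus Several

Claude

*Autonomous unpublished manuscript*

**Abstract—** A Gaussian process model of the inverse dynamics, combined with PD feedback, makes a class of second-order systems passive outside a ball that shrinks with the model error. We show that with two or more inputs this ball gives no uniform ultimate bound on the motion in contact. Suppose that the model error is smooth, that it is a contraction in the acceleration, and that at rest it has a nonsymmetric Jacobian and a nonzero Hessian with respect to the acceleration. Then suitable strictly passive, reciprocal, linear time-invariant environments sustain periodic motions of arbitrarily large amplitude, at arbitrarily small velocity and acceleration. For a squared exponential model with noisy data and generic training inputs, the two conditions at rest hold with probability one, for any amount of data and any gains. With one input and a model error of small gradient, the opposite is true. In every passive linear environment the state converges, and the limit is bounded by a sharp multiple of the model error. This guarantee fails for nonlinear passive environments of order one.

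## I. Introduction

Passivity is valued because it survives interconnection. A passive robot can be coupled to an operator or a workpiece about which nothing is known except that it is passive too. When the dynamics must be learned from data, the model error stands in the way of exact passivity. Beckers and Hirche [1] compensate the unknown dynamics by Gaussian process regression (GPR) and prove semi-passivity with high probability: the passivity inequality holds outside a ball whose radius tends to zero with the model error. They motivate this property by stating that a feedback interconnection with a passive system is ultimately bounded. The natural improvement of their theorem is therefore an ultimate bound that holds for all passive environments and shrinks with the model error.

Earlier results do not decide whether such a bound exists. Boundedness theorems for semi-passive systems treat diffusive couplings, which store no energy [2], [3]. The ultimate bounds for GPR based control in [4], [5] concern tracking without an environment. Structured models [6], [7] build physical properties into the learned dynamics, which is different from bounding the effect of the residual error in contact. The converse passivity theorems in [8]–[10] concern linear plants. For a nonlinear plant that is not passive, Stramigioli [11] constructs a passive environment that extracts arbitrarily much energy. That environment need not be linear, and the state that grows is its own.

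The contribution of this paper is a counterexample for almost every learned model with several inputs, together with a matching positive result for one input. For a smooth closed loop with a contractive algebraic loop, two generic conditions on the model error rule out any ultimate bound that is uniform over passive *linear* environments (Theorem 1 and Corollary 1). Neither data nor gain removes the obstruction, and the offending motions can be kept inside the region where the model is accurate. If the error has a small gradient and a symmetric Jacobian in the acceleration, we prove the desired bound with its best constant (Theorem 2). For one input the symmetry is automatic.

The counterexample works as follows. A nonsymmetric error in the apparent inertia lets the closed loop deliver a little power at high frequency, as in classical flutter [12]. We use this power to sustain $2M$ weak tones. The curvature of the error mixes them into about $M^2$ slow tones, and the environment admits those that add up in phase at one instant. The proof borrows the idea of making harmonic balance exact by filtering [13], and it uses Rudin–Shapiro signs to keep a sum of tones flat [14], [15]. The positive result uses a storage function of the time derivatives, as in Brayton–Moser theory and Krasovskii passivity [16], [17].

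Section II introduces the closed loop and the environments. Section III contains the results and their proofs, and an example follows.

## II. Preliminaries

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, $\underline\lambda$ the smallest eigenvalue and ${}^{\mathsf H}$ the conjugate transpose. Primes denote total derivatives of maps. For a periodic function $v$, $\hat v_j$ is its $j$-th complex Fourier coefficient and $\|v\|_2$ its root mean square.

### A. Considered class of systems

As in [1], the plant is
$$\dot x_1=x_2,\qquad \dot x_2=f(x,u),\qquad y=cx_1+x_2,$$
with $x=(x_1,x_2)\in\mathbb R^{2n}$, $u\in\mathbb R^n$, $c>0$ and $f(x,\cdot)$ invertible. Write $a=\dot x_2$ and $\tilde f(x,a)=f^{-1}(x,a)+a$. The control law of [1] is
$$u=K_dx_2+K_px_1+\mu(x,a)-u_{ex},$$
where $\mu$ is a model of $\tilde f$. The gains are symmetric with $K_p\succ0$ and $K_d\succ cI$, which the gain condition of [1] implies. With the model error $e=\tilde f-\mu$ and $w=-u_{ex}$, the closed loop is
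$$w=W(x,a):=e(x,a)-a-K_dx_2-K_px_1. \tag{1}$$
For a motion $q(t)$ we abbreviate $W[q]=W(q,\dot q,\ddot q)$, and likewise for other functions of $(x,a)$.

### B. Semi-passivity and passive environments

Let
$$V(x)=\tfrac12|y|^2+\tfrac12x_1^\top(K_p+cK_d-c^2I)x_1,\qquad \lambda=\min\{\underline\lambda(K_d)-c,\ c\,\underline\lambda(K_p)\}.$$
The function $V$ is positive definite. Along solutions of $a+K_dx_2+K_px_1=v$,
$$\dot V=y^\top v-x_2^\top(K_d-cI)x_2-cx_1^\top K_px_1\le y^\top v-\lambda|x|^2. \tag{2}$$
Put $\bar\Delta=\sup|e|$. Taking $v=u_{ex}+e$ shows that $\dot V<y^\top u_{ex}$ whenever
$$|x|>r:=\sqrt{1+c^2}\,\bar\Delta/\lambda .$$
This is strict semi-passivity in the sense of [1], [2].

**Definition 1.** A *passive linear environment* of order $N$ is a real system
$$\dot z=A_ez+B_ey,\qquad w=C_ez+D_ey,\qquad z\in\mathbb R^N,$$
for which some $P\succ0$ satisfies
$$z^\top P(A_ez+B_ey)\le y^\top(C_ez+D_ey)\quad\text{for all }z,y. \tag{3}$$
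It is *strictly passive* if (3) is strict for $(z,y)\ne0$, and *reciprocal* if its transfer matrix is symmetric.

**Definition 2.** $\mathcal U_N(e)$ is the supremum of $\limsup_{t\to\infty}|x(t)|$ over all passive linear environments of order at most $N$ and all solutions of their interconnection with (1). The *uniform ultimate bound* is $\mathcal U(e)=\sup_N\mathcal U_N(e)$.

### C. Gaussian process regression

The training data consist of $m$ inputs $\chi=(x,a)$, collected in $X$, and of the values of $\tilde f$ at these inputs, collected in $Y$. The values carry independent Gaussian noise, with variance $\sigma_i^2>0$ in component $i$. As in [1], the components are learned separately:
$$\mu_i(\chi)=k_i(\chi,X)^\top\big(k_i(X,X)+\sigma_i^2I\big)^{-1}Y_{:,i}. \tag{4}$$
Each $k_i$ is a squared exponential kernel, that is, a positive multiple of $\exp(-\sum_j(\chi_j-\chi_j')^2/2\ell_{ij}^2)$.

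## III. Main Result

Equation (1) is implicit in $a$. The following assumption holds throughout.

**Assumption 1.** The error $e$ is $C^3$ on $\mathbb R^{3n}$, its derivatives of orders one to three are bounded, and $\eta_a:=\sup\|\partial_ae\|<1$.

Then (1) determines $a$ as a globally Lipschitz $C^3$ function of $(x,w)$. Every interconnection with a linear environment therefore has unique solutions for all time. Assumption 1 does not require $\partial_xe$ to be small, so $e$ may also absorb additional smooth nonlinear feedback.

**Remark 1.** In [1] the error is controlled only on a bounded domain. If Assumption 1 is known only on a box around the origin, compose $e$ with a smooth coordinatewise saturation that has slopes in $[0,1]$ and is the identity on a slightly smaller box. This preserves the bounds on $|e|$, $\|e'\|$ and $\|\partial_ae\|$. Solutions that stay in the smaller box are unchanged.

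### A. Realization of periodic motions

We first give a condition under which a passive linear environment can sustain a prescribed motion.

**Definition 3.** Let $q$ be a real trigonometric polynomial with values in $\mathbb R^n$ and mean zero. Put $y=cq+\dot q$ and $w=W[q]$. The *harmonics* of $q$ are the indices $j\ge1$ with $\hat q_j\ne0$. We call $q$ *active* if $\operatorname{Re}(\hat y_j^{\mathsf H}\hat w_j)>0$ for each of its harmonics.

**Lemma 1.** *Let $q^\circ$ be active with $h$ harmonics, and let $\varepsilon>0$. There is a strictly passive, reciprocal linear environment of order $4h$ whose interconnection with (1) has a periodic solution with $\|x_1-q^\circ\|_{C^2}\le\varepsilon$.*

*Proof.* Let $2\pi/\Omega$ be the period, and let $y^\circ,w^\circ$ be the port signals of $q^\circ$.

*Step 1: splitting the harmonics.* For a harmonic $j$, put
$$g(\psi)=\mathrm e^{i\psi}\operatorname{Re}(\mathrm e^{-i\psi}\hat y^\circ_j),\qquad \Gamma(\psi)=\operatorname{Re}\big(g(\psi)^{\mathsf H}\hat w^\circ_j\big).$$
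Then $g(\psi)+g(\psi+\pi/2)=\hat y_j^\circ$, so $\Gamma(\psi)+\Gamma(\psi+\pi/2)>0$. Since $\Gamma$ is continuous with period $\pi$, the two summands are equal for some $\psi$, and then both are positive. Hence
$$y^\circ=\sum_{l=1}^{2h}2\operatorname{Re}\big(g_l\mathrm e^{ij_l\Omega t}\big),\qquad \operatorname{Re}\big(g_l^{\mathsf H}\hat w^\circ_{j_l}\big)>0,$$
where each $g_l$ is a complex multiple of a real vector.

*Step 2: the environment.* For $R>0$ and constants $\beta_l$ with $\operatorname{Re}\beta_l>0$, consider the system with states $z_l\in\mathbb C$ given by
$$\dot z_l=\Big(ij_l\Omega-\frac{\beta_l}{R^2}\Big)z_l+\frac{g_l^{\mathsf H}w}{R^2},\qquad w=R\Big(y-\sum_l2\operatorname{Re}(g_lz_l)\Big). \tag{5}$$
It has real order $4h$. It is strictly passive, because
$$\frac{d}{dt}\,R^2\sum_l|z_l|^2=y^\top w-\frac{|w|^2}R-2\sum_l\operatorname{Re}\beta_l\,|z_l|^2 .$$
Its transfer matrix from $w$ to $y$ is a combination of $I$ and the real symmetric matrices $g_lg_l^{\mathsf H}$ with scalar coefficients. Thus it is reciprocal.

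*Step 3: tuning.* For a real periodic $w$, set $\beta_l(w)=g_l^{\mathsf H}\hat w_{j_l}$. Fix an $L^2$ ball around $w^\circ$ on which all these numbers have positive real part. For $w$ in this ball and $\beta_l=\beta_l(w)$, the periodic solution $z_l$ of the first equation in (5) has $j_l$-th coefficient exactly $1$. Therefore
$$\sum_l2\operatorname{Re}(g_lz_l)=y^\circ+\frac{\mathcal E_R(w)}{R^2},\qquad
\mathcal E_R(w)=2\operatorname{Re}\sum_lg_l\sum_{j\ne j_l}\frac{g_l^{\mathsf H}\hat w_j\,\mathrm e^{ij\Omega t}}{i(j-j_l)\Omega+\beta_l(w)/R^2}.$$
For large $R$, the denominators have modulus at least $|j-j_l|\Omega/2$. So on the ball, $\mathcal E_R$ is bounded into $H^1$ and Lipschitz into $L^2$, uniformly in $R$.

It remains to find a small periodic $d$ such that
$$w=R(cd+\dot d)-R^{-1}\mathcal E_R(w),\qquad w=W[q^\circ+d]. \tag{6}$$
Then $x_1=q^\circ+d$ solves the interconnection with (5) for the constants $\beta_l=\beta_l(w)$.

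*Step 4: a contraction.* Write $W=F-a-cx_2$, so that $\partial_aF=\partial_ae$. Take $v=(\frac d{dt}+R)(\frac d{dt}+c)d\in L^2$ as the unknown. Equation (6) becomes
$$v=\mathcal T(v):=w^\circ+F[q^\circ+d]-F[q^\circ]+R^{-1}\mathcal E_R\big(W[q^\circ+d]\big). \tag{7}$$
With constants $C$ independent of $R$, Parseval's identity gives
$$\|d\|_2+\|\dot d\|_2\le \frac CR\|v\|_2,\qquad \|\ddot d\|_2\le\|v\|_2,\qquad \|\ddot d\|_2\le\frac{\|\dot v\|_2}R\quad\text{if }v\in H^1.$$
Consider the ball $\|v-w^\circ\|_2\le R^{-1/2}$. Apply the second bound to $v-w^\circ$ and the third to $w^\circ$. This gives $\|d\|_{H^2}=O(R^{-1/2})$, so $\mathcal T$ is defined on the ball for large $R$. Its Lipschitz constant there is at most $\eta_a+O(1/R)$, and $\|\mathcal T(w^\circ)-w^\circ\|_2=O(1/R)$. Thus $\mathcal T$ is a contraction of the ball and has a fixed point.

The corresponding $(x,z)$ solves a differential equation with a $C^3$ right-hand side, so $v\in C^1$. Differentiating (7) and using $\|d^{(3)}\|_2\le\|\dot v\|_2$ yields $\|\dot v\|_2\le C+\eta_a\|\dot v\|_2$. Hence $d$ stays bounded in $H^3$ while it tends to zero in $H^2$. By interpolation, $\|d\|_{C^2}\to0$ as $R\to\infty$. ∎

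### B. Several inputs

The construction uses two conditions at the single point $(x,a)=0$:
$$\partial_ae(0)\ \text{is not symmetric},\qquad \partial_a^2e(0)\ne0. \tag{8}$$
The first requires $n\ge2$. Both remain true when $e$ is multiplied by an arbitrarily small positive number.

**Lemma 2.** *If (8) holds, there are $\omega>0$ and $\zeta\in\mathbb C^n$ such that*
$$\xi=\big(-\zeta/\omega^2,\ -i\zeta/\omega,\ \zeta\big),\qquad \gamma=-(c+i\omega)\zeta/\omega^2$$
*satisfy*
$$\pi_0:=\operatorname{Re}\big(\gamma^{\mathsf H}W'(0)\xi\big)>0,\qquad b:=\tfrac14W''(0)[\xi,\bar\xi]\in\mathbb R^n\setminus\{0\}.$$

Here $\xi$ and $\gamma$ are the complex amplitudes of $(x,a)$ and $y$ for the acceleration $\zeta\mathrm e^{i\omega t}$. The lemma says that a weak oscillation of this form delivers power and produces a nonzero mean force.

*Proof.* Let $E=\partial_ae(0)$ and $\zeta=\zeta_1+i\zeta_2$ with real $\zeta_1,\zeta_2$. As $\omega\to\infty$, we have $W'(0)\xi\to(E-I)\zeta$ and $\omega\gamma\to-i\zeta$. Hence
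$$\omega\pi_0\to\zeta_2^\top(E-E^\top)\zeta_1,\qquad 4b\to\partial_a^2e(0)[\zeta_1,\zeta_1]+\partial_a^2e(0)[\zeta_2,\zeta_2].$$
The first limit is positive on a nonempty open set of pairs $(\zeta_1,\zeta_2)$. The second is a nonzero polynomial, so it is nonzero at some point of that set. Fix this point and take $\omega$ large. The vector $b$ is real because $W''(0)$ is a real symmetric bilinear map. ∎

**Lemma 3.** *Let (8) hold and let $\varepsilon\in(0,1)$. There is a constant $C$ such that for every $\rho>0$ some active $q$ with at most $C(1+\rho)^4$ harmonics satisfies*
$$\big|\,\|q\|_\infty-\rho\,\big|\le\tfrac\varepsilon2(1+\rho),\qquad \|\dot q\|_\infty\le\tfrac\varepsilon2,\qquad \|\ddot q\|_\infty\le\tfrac\varepsilon2 .$$

*Proof.* Fix $\omega$ and $\zeta$ from Lemma 2. Constants may depend on the closed loop and on $\varepsilon$, but not on $\rho$ or on the integer $M$ introduced below.

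*Step 1: averages over the fast phase.* For $p\in\mathbb R^n$, $\alpha\in\mathbb C$ and $k=0,1$, define
$$W_k(p,\alpha)=\frac1{2\pi}\int_0^{2\pi}W\big((p,0,0)+\operatorname{Re}(\xi\alpha\mathrm e^{i\varphi})\big)\,\mathrm e^{-ik\varphi}\,d\varphi .$$
Expand $W$ to second order at $(p,0,0)$. As functions of $\varphi$, the linear term has mean zero and the quadratic term has no first harmonic. By Assumption 1, there is an $L>0$ with
$$|W_0(p,\alpha)-W_0(\tilde p,\alpha)|\le L|p-\tilde p|, \tag{9}$$
$$\big|W_0(0,\alpha)-W(0)-b|\alpha|^2\big|\le L|\alpha|^3, \tag{10}$$
$$\big|W_1(p,\alpha)-\tfrac12W'(0)\xi\,\alpha\big|\le L\big(|p||\alpha|+|\alpha|^3\big). \tag{11}$$
Set $\kappa=\varepsilon/(4L)$.

*Step 2: the envelope.* Let $M$ be a power of two. The Rudin–Shapiro construction [14] gives signs $s_0,\dots,s_{M-1}\in\{\pm1\}$ such that
$$S(\theta)=\sum_{j=0}^{M-1}s_j\mathrm e^{ij\theta}\quad\text{satisfies}\quad\|S\|_\infty\le\sqrt{2M}.$$
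For a number $A>0$ to be fixed, define
$$\alpha(\theta)=\frac AM\Big(\overline{S(\theta)}+\mathrm e^{iM^2\theta}S(M\theta)\Big).$$
This polynomial has $2M$ nonzero coefficients, each equal to $\pm A/M$. Moreover,
$$|\alpha|^2=\frac{A^2}{M^2}\Big(|S(\theta)|^2+|S(M\theta)|^2+2\operatorname{Re}\big(\mathrm e^{iM^2\theta}S(\theta)S(M\theta)\big)\Big).$$
The first two terms contain only frequencies of modulus less than $M^2$. So for $0\le j,l<M$, the coefficient of $|\alpha|^2$ at $M^2+j+Ml$ is $s_js_lA^2/M^2$. Let
$$J=\{M^2+j+Ml:\ s_j=s_l\}.$$
If $M_+$ and $M_-$ count the two signs, then $|J|=M_+^2+M_-^2\in[M^2/2,M^2]$.

Let $\Pi$ be the orthogonal projection onto the frequencies $\pm J$, and put
$$p^0=\kappa\,b\,\Pi|\alpha|^2=\frac{2\kappa A^2}{M^2}\,b\sum_{\nu\in J}\cos\nu\theta .$$
Choose $A^2=\rho M^2/(2\kappa|b||J|)$. Then
$$\|p^0\|_\infty=\rho,\qquad \|p^0\|_2=\frac\rho{\sqrt{2|J|}},\qquad \frac\rho C\le A^2\le C\rho,\qquad \|\alpha\|_\infty\le C\sqrt{\frac\rho M}. \tag{12}$$

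*Step 3: the slow motion.* By (9), the map $p\mapsto\kappa\Pi W_0(p,\alpha)$ is a contraction with constant $\varepsilon/4$ on the real trigonometric polynomials with frequencies in $\pm J$, normed by $\|\cdot\|_2$. Let $p$ be its fixed point:
$$p=\kappa\,\Pi W_0(p,\alpha). \tag{13}$$
Since $\Pi$ removes the constant $W(0)$, (9) and (10) give $\|p-p^0\|_2\le\frac\varepsilon4(\|p\|_2+\|\alpha\|_\infty^3)$. It follows that
$$\|p-p^0\|_2\le\tfrac\varepsilon3\big(\|p^0\|_2+\|\alpha\|_\infty^3\big).$$
By the Cauchy–Schwarz inequality and (12),
$$\|p-p^0\|_\infty\le\sqrt{2|J|}\,\|p-p^0\|_2\le\frac{\varepsilon\rho}3\Big(1+C\sqrt{\rho/M}\Big).$$
Hence, once $M/\rho$ exceeds a constant,
$$\big|\,\|p\|_\infty-\rho\,\big|\le\frac{\varepsilon\rho}2,\qquad \|p\|_2\le\frac{C\rho}M,\qquad |\xi|\,\|\alpha\|_\infty\le\frac\varepsilon4. \tag{14}$$

*Step 4: every fast tone delivers power.* Let $G_j$ be the $j$-th Fourier coefficient of $\theta\mapsto W_1(p(\theta),\alpha(\theta))$. By (11), (12) and (14),
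$$\big|G_j-\tfrac12W'(0)\xi\,\hat\alpha_j\big|\le L\big(\|p\|_2\|\alpha\|_\infty+\|\alpha\|_\infty^3\big)\le C(\rho/M)^{3/2}.$$
Every nonzero $\hat\alpha_j$ has modulus $A/M\ge\sqrt\rho/(CM)$. For these $j$,
$$\operatorname{Re}\Big(\big(\tfrac12\gamma\hat\alpha_j\big)^{\mathsf H}G_j\Big)\ge|\hat\alpha_j|^2\Big(\frac{\pi_0}4-\frac{C\rho}{\sqrt M}\Big). \tag{15}$$
We can therefore fix a power of two $M\le C(1+\rho)^2$ for which (14) holds and the right-hand side of (15) is positive.

*Step 5: separation of time scales.* For an integer $Q>3M^2$, put $\Omega=\omega/Q$ and
$$q(t)=p(\Omega t)-\omega^{-2}\operatorname{Re}\big(\zeta\,\alpha(\Omega t)\,\mathrm e^{i\omega t}\big).$$
This polynomial has mean zero. Its harmonics are the $\nu\in J$ with $\hat p_\nu\ne0$ and the $Q+j$ with $\hat\alpha_j\ne0$. The two groups are disjoint and have at most $M^2+2M$ members in total. With $\theta=\Omega t$, as $Q\to\infty$ with everything else fixed,
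$$(q,\dot q,\ddot q)=(p(\theta),0,0)+\operatorname{Re}\big(\xi\alpha(\theta)\mathrm e^{iQ\theta}\big)+O(1/Q)$$
uniformly in $\theta$. Together with (14), this gives the stated bounds on $q$ for large $Q$.

For a continuous function on the two-dimensional torus, the mean along $\theta\mapsto(\theta,Q\theta)$ tends to the mean over the torus. This is clear for trigonometric polynomials and follows in general by uniform approximation. Using (13), the port signals of $q$ therefore satisfy
$$(\hat y_\nu,\hat w_\nu)\to(c\hat p_\nu,\ \hat p_\nu/\kappa)\quad(\nu\in J),\qquad (\hat y_{Q+j},\hat w_{Q+j})\to\big(\tfrac12\gamma\hat\alpha_j,\ G_j\big).$$
At a slow harmonic, $\operatorname{Re}(\hat y^{\mathsf H}\hat w)$ tends to $c|\hat p_\nu|^2/\kappa>0$. At a fast harmonic its limit is positive by (15). There are finitely many such conditions, so $q$ is active for large $Q$. ∎

**Theorem 1.** *Let Assumption 1 and (8) hold, and let $\varepsilon\in(0,1)$. For every $\rho>0$ there is a strictly passive, reciprocal linear environment whose interconnection with (1) has a periodic solution with*
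$$\Big|\max_t|x_1(t)|-\rho\Big|\le\varepsilon(1+\rho),\qquad \max_t|x_2(t)|\le\varepsilon,\qquad \max_t|\dot x_2(t)|\le\varepsilon .$$
*Its order is at most $C(1+\rho)^4$, where $C$ depends on the closed loop and on $\varepsilon$ but not on $\rho$. In particular, $\mathcal U(e)=\infty$.*

*Proof.* Apply Lemma 1 with tolerance $\varepsilon/2$ to the polynomial of Lemma 3. A periodic solution attains its maximum at arbitrarily late times, so $\mathcal U(e)\ge\rho-\varepsilon(1+\rho)$ for every $\rho$. ∎

The next result shows that (8) is the typical outcome of learning, and that another learning method does not avoid it.

**Corollary 1.** *Let $n\ge2$ and let $\tilde f$ be $C^3$.*

*(a) Let $\mu$ be given by (4), with training inputs and hyperparameters that do not depend on the noise. Suppose that some training input has acceleration components $a_1a_2\ne0$. Then (8) holds with probability one.*

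*(b) Consider any measurable, possibly randomized procedure that selects $m$ training inputs adaptively and returns gains and a $C^3$ model $\mu$. Fix $\chi_0$ with $a_1a_2\ne0$, and let $\tilde f_\tau=\tilde f+\tau\,(k_1(\cdot,\chi_0),0,\dots,0)^\top$. For all but countably many $\tau\in\mathbb R$, condition (8) holds with probability one when the plant is $\tilde f_\tau$.*

*In both cases, $\mathcal U(e)=\infty$ almost surely on the event that Assumption 1 holds.*

*Proof.* It suffices that
$$T_1=\partial_{a_2}e_1(0)-\partial_{a_1}e_2(0)\quad\text{and}\quad T_2=\partial_{a_1}\partial_{a_2}e_1(0)$$
are nonzero. If $\chi_0$ has $a_1a_2\ne0$, then the derivatives $\partial_{a_2}$ and $\partial_{a_1}\partial_{a_2}$ of $k_1(\cdot,\chi_0)$ do not vanish at the origin.

In case (a), it follows from (4) that $T_1$ and $T_2$ are nonconstant affine functions of the noise. They are therefore Gaussian with positive variance.

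In case (b), for a given $\mu$ each $T_i$ vanishes at exactly one value $\tau_i(\mu)$ of $\tau$. When the data come from $\tilde f_0$, the random variables $\tau_1(\mu)$ and $\tau_2(\mu)$ have at most countably many atoms. The noise has a positive density, so the joint laws of the data and the internal randomness for different $\tau$ are mutually absolutely continuous. If $\tau$ is not one of the atoms, the events $\{\tau_i(\mu)=\tau\}$ thus have probability zero under $\tilde f_\tau$ as well. ∎

**Remark 2.** Theorem 1 does not exploit regions where the model is poor. If the smaller box of Remark 1 contains $\{(x_1,0,0):|x_1|\le\rho\}$ in its interior, then for small $\varepsilon$ the periodic solution stays in that box. By (1), its port input satisfies $|u_{ex}|\le\|K_p\|\rho+\bar\Delta+O(\varepsilon)$. Restricting $u_{ex}$ to a bounded set, as in [1], therefore caps the amplitude only at a level that does not shrink with the model error. The environment is chosen with knowledge of $e$, and we do not claim that the periodic solution is stable. Its existence suffices to exclude an ultimate bound.

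**Remark 3.** Large amplitudes require environments of large order, so flutter against a single spring cannot produce them. Regard $e$ as an external input. By (2) and (3), the free response of $x$ decays, and the transfer matrix from $e$ to $x$ has $H_\infty$ norm at most $\sqrt{1+c^2}/\lambda$. The impulse response of a stable, strictly proper system has $L^1$ norm at most twice its degree times its $H_\infty$ norm [18, Ch. 4]. Under the hypotheses of Theorem 1, there is consequently a $c_0>0$, depending on the closed loop, such that
$$c_0N^{1/4}\le\mathcal U_N(e)\le2(N+2n)\,r\quad\text{for all large }N.$$
We have not determined the exact exponent.

### C. One input and symmetric errors

With one input, the first condition in (8) cannot hold. The desired improvement of [1] is then true for errors of small gradient.

**Theorem 2.** *There is an $\eta_0>0$, depending only on $c$, $K_p$ and $K_d$, with the following property. Let Assumption 1 hold with $\bar\Delta<\infty$ and $\eta:=\sup\|e'\|\le\eta_0$. Suppose that $n=1$, or more generally that $\partial_ae$ is symmetric everywhere. Then in every passive linear environment and from every initial condition, $x(t)$ converges to a point $(q^*,0)$ with $|q^*|\le\bar\Delta/\underline\lambda(K_p)$. Hence*
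$$\mathcal U(e)\le\bar\Delta/\underline\lambda(K_p),$$
*and equality holds for a suitable constant error.*

*Proof.* Constants depend only on $c$, $K_p$ and $K_d$.

*Step 1: $\dot x$ is square integrable.* Put
$$\phi(x,a)=a-e(x,a)+e(x,0),\qquad \Phi(x,a)=\int_0^1a^\top\phi(x,sa)\,ds .$$
Then $|\phi-a|\le\eta|a|$ and $|\partial_x\Phi|\le2\eta|a|$. Symmetry of $\partial_ae$ gives $\nabla_a\Phi=\phi$. Define
$$V_1=a^\top\phi-\Phi+c\,x_2^\top\phi+\tfrac12x_2^\top(K_p+cK_d)x_2 .$$
Since $\dot x=(x_2,a)$, we have $|V_1-V(\dot x)|\le C\eta|\dot x|^2$. So $V_1\ge0$ if $\eta_0$ is small.

By (1), $u_{ex}=\phi+K_dx_2+K_px_1-e(x,0)$. Differentiation along a solution yields
$$\dot y^\top\dot u_{ex}-\dot V_1=a^\top K_da-c\,a^\top\phi+c\,x_2^\top K_px_2+\partial_x\Phi\,\dot x-\dot y^\top\partial_xe(x,0)\,\dot x\ \ge\ (\lambda-C\eta)|\dot x|^2 .$$
The environment is linear and time-invariant, so (3) also applies to $(\dot z,\dot y)$. For small $\eta_0$,
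$$\frac d{dt}\Big(V_1+\tfrac12\dot z^\top P\dot z\Big)\le-\frac\lambda2|\dot x|^2 .$$
Hence $\dot x\in L^2(0,\infty)$, and in particular $a\in L^2(0,\infty)$.

*Step 2: an equilibrium exists.* For $s>0$, (3) shows that $sI-A_e$ is invertible. Let $Z(s)=C_e(sI-A_e)^{-1}B_e+D_e$. Applying (3) with $z=(sI-A_e)^{-1}B_ey$ gives
$$0\le s\,z^\top Pz\le y^\top Z(s)y. \tag{16}$$
Thus $\|(K_p+cZ(s))^{-1}\|\le1/\underline\lambda(K_p)$. If $\eta_0<\underline\lambda(K_p)$, the contraction principle provides a $q_s$ with
$$(K_p+cZ(s))q_s=e(q_s,0,0),\qquad |q_s|\le\bar\Delta/\underline\lambda(K_p).$$
Let $y_s=cq_s$ and $z_s=(sI-A_e)^{-1}B_ey_s$. The vectors $Z(s)y_s=W(q_s,0,0)$ are bounded. By (16), $s|z_s|^2$ is bounded, so $sz_s\to0$ as $s\to0$.

The triples $(A_ez+B_ey,\ y,\ C_ez+D_ey)$ form a finite-dimensional linear subspace, which is closed. It contains $(sz_s,\ cq_s,\ W(q_s,0,0))$. Along a subsequence $q_s\to q^*$, so it also contains $(0,\ cq^*,\ W(q^*,0,0))$. Therefore the interconnection has an equilibrium $x^*=(q^*,0)$, $z^*$, and $|q^*|\le\bar\Delta/\underline\lambda(K_p)$.

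*Step 3: convergence.* Apply (2) and (3) to $\tilde x=x-x^*$ and $\tilde z=z-z^*$. For small $\eta_0$,
$$\frac d{dt}\Big(V(\tilde x)+\tfrac12\tilde z^\top P\tilde z\Big)\le-\lambda|\tilde x|^2+C\eta|\tilde x|\big(|\tilde x|+|a|\big)\le-\frac\lambda2|\tilde x|^2+C|a|^2 .$$
By Step 1, both $\tilde x$ and its derivative are square integrable, so $\tilde x\to0$.

For equality, take the environment $w=0$ and let $e$ be a constant eigenvector of $K_p$ of length $\bar\Delta$ for the smallest eigenvalue. ∎

**Remark 4.** On a box, interpolation gives $\sup\|e'\|\le C\big(\bar\Delta+(\bar\Delta\sup\|e''\|)^{1/2}\big)$. The gradient condition thus holds there for accurate models with bounded second derivatives. For an Euler–Lagrange plant, $\partial_a\tilde f$ is symmetric. A model with the same symmetry, such as a Lagrangian model [6], then meets the symmetry hypothesis of Theorem 2, whereas the componentwise model (4) falls under Corollary 1. Theorem 2 does not bound transients. When it is used on a box, it concerns the solutions that remain in the box.

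Linearity of the environment cannot be dropped from Theorem 2. The following construction stores energy as in [11] and then returns it to the plant. It also shows that semi-passivity alone does not give the ultimate boundedness stated in [1, Sec. II-B].

**Proposition 1.** *Let $n=1$, let Assumption 1 hold and let $e(0)\ne0$. There is a $C^2$ function $\Psi\ge0$ with $\Psi(0)=0$ such that the interconnection of (1) with the lossless system $\dot z=y$, $w=\Psi'(z)$ has a solution with unbounded $x_1$.*

*Proof.* After a change of sign we may assume $e(0)>0$. Choose $q_0>0$ with $W(q_0,0,0)>0$. Let $q(t)\ge q_0$ be a smooth motion that alternates between pauses at $q_0$ and excursions to the heights $q_0+1,q_0+2,\dots$, with $|\dot q|\le cq_0/2$. Put $y=cq+\dot q\ge cq_0/2$ and $w=W[q]$.

During the pauses, $yw$ is a positive constant. Each excursion exchanges a finite amount of energy, which does not depend on the lengths of the pauses. We can therefore make the pauses so long that $H(t)=\int_0^tyw\,dt'\ge0$ for all $t$.

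The function $z(t)=1+\int_0^ty\,dt'$ is a diffeomorphism of $[0,\infty)$ onto $[1,\infty)$. Define $\Psi(z(t))=1+H(t)$ and extend $\Psi$ to a nonnegative $C^2$ function on $\mathbb R$ with $\Psi(0)=0$. Then $\Psi'(z(t))=w(t)$, so $x_1=q$ is a solution. ∎

## Example

Take the plant $\dot x_2=-u$. Here $\tilde f=0$, and PD feedback alone makes the loop exactly passive. Now add a GPR with the kernel $\exp(-|\chi-\chi'|^2/2)$, noise variance $\sigma^2$ and a single training input $\chi_0$ with $x=0$ and $a=(1,\dots,1)$. The measured value is a noise vector $\delta\in\mathbb R^n$, and (4) gives
$$e(\chi)=-\frac{\delta}{1+\sigma^2}\,\exp\big(-|\chi-\chi_0|^2/2\big).$$
Both $\bar\Delta$ and $\sup\|e'\|$ are at most $|\delta|$. In every dimension, the loop is strictly semi-passive with radius at most $\sqrt{1+c^2}\,|\delta|/\lambda$.

For $n=1$ and small $|\delta|$, Theorem 2 gives $\mathcal U(e)\le|\delta|/K_p$. For $n=2$, the two off-diagonal entries of $\partial_ae(0)$ are the same nonzero multiple of $\delta_1$ and of $\delta_2$, and $\partial_{a_1}\partial_{a_2}e(0)$ is a nonzero multiple of $\delta$. Theorem 1 then gives $\mathcal U(e)=\infty$ whenever $|\delta|<1$ and $\delta_1\ne\delta_2$, however small the noise is.

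## Conclusion

We have examined whether the semi-passivity theorem of [1] can be improved to an ultimate bound in contact that shrinks with the model error. For one input, or for an error with a symmetric Jacobian in the acceleration, this is possible in all passive linear environments when the error has a small gradient. The best bound is then $\bar\Delta/\underline\lambda(K_p)$, and it does not extend to nonlinear environments. For several inputs and a smooth closed loop with a contractive algebraic loop, almost every learned model admits no uniform bound at all, even over strictly passive, reciprocal linear environments. It remains open whether the large periodic motions can be made attracting, and how fast the worst amplitude grows with the order of the environment.
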